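# Stochastic Gradient MCMC with Stale Gradients: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient MCMC (SG-MCMC) is often run asynchronously, so that a gradient reaches the sampler several iterations after its parameter was read. Chen, Ding, Li, Zhang and Carin (2016) bounded the bias and mean squared error (MSE) of such samplers in terms of the staleness, and asserted a variance bound free of it. We give one short proof of both the bias and the MSE bound, for general diffusions, integrators of any order and any bounded sequence of delays. It groups the staleness error by lag and uses orthogonality of martingale differences. The variance bound cannot be proved at full strength: we show that it is false, even for a Gaussian posterior. We recover it for Langevin dynamics with a strongly convex potential and moderate staleness, and show that neither restriction can simply be dropped.

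## 1 Introduction

Bayesian learning from large datasets relies on samplers that read one minibatch per iteration, such as stochastic gradient Langevin dynamics (SGLD) [2] and stochastic gradient Hamiltonian Monte Carlo (SGHMC) [3]. When several workers compute gradients without waiting for each other, the sampler receives *stale* gradients, evaluated at states it has already left.

Chen et al. [1] studied how well the average $\hat\phi_L=\frac1L\sum_{l=1}^L\phi(x_l)$ along such a chain estimates the posterior mean $\bar\phi$ of a test function $\phi$. Their main result has three parts (Theorems 2–4 there). For step size $h$, staleness at most $\tau$ and an integrator of order $K$, they read

$$|\mathbb E\hat\phi_L-\bar\phi|\le D\Big(\frac1{Lh}+\tau h+h^K\Big),\tag{B}$$

$$\mathbb E(\hat\phi_L-\bar\phi)^2\le D\Big(\frac1{Lh}+\tau^2h^2+h^{2K}\Big),\tag{M}$$

$$\operatorname{Var}(\hat\phi_L)\le D\Big(\frac1{Lh}+h^{2K}\Big).\tag{V}$$

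Here their constants are merged into one $D$, independent of $(L,h,\tau)$.

We prove (B) and (M) together. The proof needs no high-order expansion, no separate computation for the MSE and no imported convergence bound. We do not prove (V) as stated, because it is false. Instead we give two counterexamples and a corrected version.

**Related Work.** The use of a Poisson equation to analyze numerical time averages is due to Mattingly, Stuart and Tretyakov [4], and was carried to SG-MCMC in [5, 6]. The first step of our proof is theirs. Splitting a dependent sum into one martingale per lag is a classical device; see McLeish [7]. Our contribution is to apply it to a function that vanishes at the stale state.

The only earlier argument we know for (B) and (M) is that of [1]. It builds on the order-$K$ expansions of [6] and has gaps. Its Lemma 8 bounds the mean length of a step by $O(h)$, whereas an SGLD step has length of order $\sqrt h$. It also factors expectations of products of dependent variables. Later work treats other communication protocols [8] and convergence in law under convexity [9]. Our corrected variance bound is a delayed analogue of bounds in [10, 11]. It combines the Efron–Stein inequality [12] with a delayed recursion of the kind used in [13].

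## 2 Stochastic Gradient MCMC

We write $|\cdot|$ for Euclidean norms and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The constants $C$ and $D$ may change from line to line. They never depend on $L$, $h$, $\tau$, the iteration or the delays.

Let $U(\theta)$, $\theta\in\mathbb R^n$, be the negative log-posterior, and let the state $x\in\mathbb R^m$ contain $\theta$. Put $G(x)=\nabla U(\theta)$. An SG-MCMC algorithm discretizes a diffusion

$$\mathrm dx=F(x)\,\mathrm dt+g(x)\,\mathrm dw,\qquad F=F_0-AG,$$

with stationary law $\rho$, replacing $G$ by a minibatch estimate. The matrix $A$ records where the gradient enters. It is $I$ for SGLD and $(0,I)^{\top}$ for SGHMC, and it may depend on $x$.

The generator is $\mathcal L=F\cdot\nabla+\frac12gg^{\top}\!:\!\nabla^2$. With $\bar\phi=\int\phi\,\mathrm d\rho$, let $\psi$ solve the Poisson equation

$$\mathcal L\psi=\phi-\bar\phi.\tag{1}$$

## 3 Stochastic Gradient MCMC with Stale Gradients

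### 3.1 The stale sampler

Fix $0<h\le1$, an integer $\tau\ge1$, and any deterministic delays $0\le\tau_l\le\min(l,\tau)$. Step $l$ moves $x_l$ to $x_{l+1}$ using the minibatch gradient $\hat G_l=\nabla\tilde U_l(\theta_{l-\tau_l})$. Its local generator is therefore

$$\tilde{\mathcal L}_lf=\mathcal Lf+(G-\hat G_l)\cdot A^{\top}\nabla f.\tag{2}$$

For example, stale SGLD with the Euler integrator ($K=1$) is

$$\theta_{l+1}=\theta_l-h\nabla\tilde U_l(\theta_{l-\tau_l})+\sqrt{2h}\,\zeta_l,\qquad\zeta_l\sim\mathcal N(0,I),\tag{3}$$

with all minibatches and noises independent.

Let $\mathcal F_l$ be generated by $x_0$ and the randomness used before step $l$, and let $\mathbb E_l=\mathbb E[\,\cdot\mid\mathcal F_l]$.

**Assumption 1.** Minibatches are unbiased: $\mathbb E_l\hat G_l=G(x_{l-\tau_l})$.

Assumptions 2 and 3 concern regularity and the integrator. Appendix A states them and compares them with the conventions of [1].

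### 3.2 Convergence analysis

**Bias and MSE.** Staleness contributes the term $f_l(x_l)$ at step $l$, where

$$f_l(x)=\big(G(x)-G(x_{l-\tau_l})\big)\cdot A(x)^{\top}\nabla\psi(x).\tag{4}$$

One such term can be as large as $\sqrt{\tau h}$. But $f_l$ vanishes at $x_{l-\tau_l}$, so $f_l(x_l)$ is a sum of at most $\tau$ one-step increments. At each fixed lag these increments average to $O(h)$, which yields the following theorem.

**Theorem 1.** *Under Assumptions 1–3,*

$$|\mathbb E\hat\phi_L-\bar\phi|\le D\Big(\frac1{Lh}+\tau h\Big),\qquad \mathbb E(\hat\phi_L-\bar\phi)^2\le D\Big(\frac1{Lh}+\tau^2h^2\Big).$$

*In particular, (B) and (M) hold for every $K\ge1$.*

The order $\tau h$ is sharp, as inequality (9) below shows for a Gaussian posterior and $\phi=\theta^2$. In that example $\mathbb E\nabla\psi(x_l)=0$. So the formula displayed in [1] for the coefficient of $\tau h$, which is proportional to $\max_l|\mathbb E\nabla\psi(x_l)|$, has to be read as an unspecified constant.

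Fresh gradients are covered by taking $\tau=1$. This includes the one case with $\tau=0$ to which [1] applies its theorems, namely $K=1$. For $\tau=0$ and $K\ge2$, (B) would be false, because gradient noise limits the order [14, 15]. For instance, exact integration of $\mathrm d\theta=-(\theta+\xi_l)\mathrm dt+\sqrt2\,\mathrm dw$, with a new random sign $\xi_l$ at each step, gives $\mathbb E\theta_l^2\to1+\tanh(h/2)$.

**Variance.** The variance is at most the MSE. Theorem 1 thus gives $\operatorname{Var}(\hat\phi_L)\le D/(Lh)$ whenever $\tau^2h^3L\le1$. It also gives (V) for $K=1$ if $D$ is allowed to depend on $\tau$.

The claim of [1] is that $D$ does not depend on $\tau$. The argument given there treats centered terms from different iterations as uncorrelated, and the claim fails.

**Theorem 2.** *For the sampler (3) with exact gradients, the ratio*

$$\operatorname{Var}(\hat\phi_L)\Big/\Big(\frac1{Lh}+h^2\Big)$$

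*can tend to infinity while $U$ and $\phi$ stay fixed and Assumptions 1–3, as well as those of [1], hold uniformly. This happens in each of the following settings:*

*(a) $U=\theta^2/2$, $\phi=\theta$ and $\theta_0=0$, with $\tau h\to\infty$;*

*(b) a heavy-tailed posterior on $\mathbb R^2$, with $\theta_0\sim\rho$, round-robin delays $\tau_l=\min(l,\tau)$, and $\tau h\to0$.*

Once both obstructions are excluded, (V) holds, even without its second term.

**Theorem 3.** *In (3), let $\theta_0$ be deterministic and let $\phi$ be 1-Lipschitz. Suppose that each $\tilde U_l$ is $C^2$ and that, everywhere,*

$$\nabla^2U\succeq\mu I\succ0,\qquad-\beta I\preceq\nabla^2\tilde U_l\preceq\beta I,\qquad\mathbb E|\nabla\tilde U_l-\nabla U|^2\le\sigma^2.$$

*If $\tau h\le\mu/(3\beta^2)$, then*

$$\operatorname{Var}(\hat\phi_L)\le\frac{50\,(2n+h\sigma^2)}{\mu^2Lh}.$$

### 3.3 Extension to multiple parallel chains

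Run $S$ independent chains with lengths $L_s$, step sizes $h_s\le h_*$ and averages $\hat\phi_s$. Put $T_s=L_sh_s$, $T=\sum_sT_s$ and $\hat\phi^S=\sum_s(T_s/T)\hat\phi_s$. The next statement contains Theorem 6 of [1].

**Corollary 4.** *Under Assumptions 1–3,*

$$|\mathbb E\hat\phi^S-\bar\phi|\le D\Big(\frac ST+\tau h_*\Big),\qquad\mathbb E(\hat\phi^S-\bar\phi)^2\le D\Big(\frac1T+\frac{S^2-S}{T^2}+\tau^2h_*^2\Big).$$

## 4 Applications to Distributed SG-MCMC Systems

Suppose that $W$ workers each supply $\bar L$ gradients to one server, so that $L=W\bar L$ and typically $\tau\approx W$. In Theorem 1, the choice $h=(\tau L)^{-1/2}$ gives bias $O((\tau/L)^{1/2})$. The choice $h=\tau^{-2/3}L^{-1/3}$ gives MSE $O((\tau/L)^{2/3})$. These are the rates announced in [1].

For fixed $h$, the variance bound of Theorem 3 falls like $1/W$ as long as $\tau\le\mu/(3\beta^2h)$. Its conditions on $U$ and $\phi$ hold, after scaling $\phi$, for logistic regression with a Gaussian prior and the logistic loss. This is the model on which [1] measured a linear speedup.

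## 5 Conclusion

The bias and MSE bounds for stale SG-MCMC follow from two telescoping sums, one over iterations and one over lags. A variance bound free of staleness requires further hypotheses. For SGLD, strong convexity and a bound on $\tau h$ suffice.

---

# Supplementary Material

## A Assumptions

Only the states $x_0,\dots,x_{L+1}$ are involved.

**Assumption 2.** We have $\psi\in C^3$ and $G,A\in C^2$. A function $\mathcal V\ge1$ bounds the norms of $F$ and $g$, of $\psi$ and its first three derivatives, and of $G$, $A$ and their first two derivatives. Moreover,

$$\mathcal V(sx+(1-s)y)\le C\big(\mathcal V(x)+\mathcal V(y)\big)\quad(0\le s\le1),\qquad\sup_l\mathbb E\,\mathcal V(x_l)^{12}\le C.$$

**Assumption 3.** The integrator has order at least one, in the sense that

$$\big\|\mathbb E_lf(x_{l+1})-f(x_l)-h\,\mathbb E_l\tilde{\mathcal L}_lf(x_l)\big\|_4\le Ch^2$$

when $f(x)$ is $\psi(x)$, a coordinate of $x-x_l$, or $|x-x_l|^4$.

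Assumption 3 is the order-$K$ expansion postulated in [1], cut off after its linear term. Assumption 2 is the growth condition of [1], with explicit moments in place of that paper's convention that the terms of such expansions are bounded. On a torus, lifted to $\mathbb R^m$, one can take $\mathcal V$ constant.

Theorem 1 also holds under the convention of [1] itself. The high moments serve only to prove Lemma 5 and to bound $\|\mathcal L\psi(x_l)\|_2$. If the expansion is granted for every smooth function with bounded terms, the latter bound is given. Lemma 5 is then the expansion applied to $f$ and to $(f-f(x_j))^2$. The remaining proof needs only $\sup_l\|\psi(x_l)\|_2\le C$, which [1] assumes.

## B Proof of Theorem 1

We first record that one step changes a smooth function by $O(h)$ in conditional mean and by $O(\sqrt h)$ in size.

**Lemma 5.** *Let $f=\psi$, or let $f=f_l$ and $j\ge l-\tau_l$. Then $d=f(x_{j+1})-f(x_j)$ satisfies*

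$$\|\mathbb E_jd\|_2\le Ch,\qquad\|d\|_2\le C\sqrt h.$$

*Proof.* Let $\delta=x_{j+1}-x_j$. By Assumptions 1 and 2, the mean stale drift is bounded in $L^4$. The first two derivatives of $|x-x_j|^4$ vanish at $x_j$. Assumption 3 therefore gives

$$\|\mathbb E_j\delta\|_4\le Ch,\qquad\big\|\mathbb E_j|\delta|^4\big\|_4\le Ch^2.$$

By Assumption 2, on the segment from $x_j$ to $x_{j+1}$ both $|\nabla f|$ and $|\nabla^2f|$ are at most

$$Y=C\big(\mathcal V(x_j)+\mathcal V(x_{j+1})+\mathcal V(x_{l-\tau_l})\big)^3,$$

where the last summand is omitted if $f=\psi$. Also $\|Y\|_4\le C$. The function $f$ is $\mathcal F_j$-measurable, so Taylor's formula gives

$$|d|\le Y|\delta|,\qquad|\mathbb E_jd|\le|\nabla f(x_j)|\,|\mathbb E_j\delta|+(\mathbb E_jY^2)^{1/2}(\mathbb E_j|\delta|^4)^{1/2}.$$

Apply $\|XX'\|_2\le\|X\|_4\|X'\|_4$ to each product. ∎

*Proof of Theorem 1.* Put $T=Lh$. By (1), $\|\hat\phi_L-\bar\phi\|_2\le\sup_l\|\mathcal L\psi(x_l)\|_2\le C$. This settles the case $T<1$, so let $T\ge1$.

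**Telescoping over iterations.** Assumptions 1 and 3, together with (1), (2) and (4), give

$$\mathbb E_l\psi(x_{l+1})-\psi(x_l)=h\big(\phi(x_l)-\bar\phi\big)+hf_l(x_l)+r_l,\qquad\|r_l\|_2\le Ch^2.$$

Sum over $l=1,\dots,L$ and divide by $T$:

$$\hat\phi_L-\bar\phi=-\frac MT+\frac{\psi(x_{L+1})-\psi(x_1)}T-\frac1T\sum_lr_l-\frac1L\sum_lf_l(x_l).\tag{5}$$

Here $M=\sum_l\big(\psi(x_{l+1})-\mathbb E_l\psi(x_{l+1})\big)$ is a sum of martingale differences. Thus $\mathbb EM=0$, and $\mathbb EM^2\le CT$ by Lemma 5. The next two terms of (5) have $L^2$ norms at most $C/T$ and $Ch$.

**Telescoping over lags.** Since $f_l(x_{l-\tau_l})=0$,

$$\sum_lf_l(x_l)=\sum_{i=1}^{\tau}\ \sum_{l:\,\tau_l\ge i}d_{l,i},\qquad d_{l,i}=f_l(x_{l-i+1})-f_l(x_{l-i}).$$

Fix $i$. Each $d_{l,i}$ is $\mathcal F_{l-i+1}$-measurable, so the variables $d_{l,i}-\mathbb E_{l-i}d_{l,i}$ are orthogonal for distinct $l$. By Lemma 5, with all sums over $\{l:\tau_l\ge i\}$,

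$$\Big\|\sum_ld_{l,i}\Big\|_2\le\sum_l\|\mathbb E_{l-i}d_{l,i}\|_2+\Big(\sum_l\|d_{l,i}\|_2^2\Big)^{1/2}\le C(T+\sqrt T)\le2CT.$$

There are $\tau$ lags, so the last term of (5) has norm at most $C\tau T/L=C\tau h$. We have shown that

$$\hat\phi_L-\bar\phi=-\frac MT+R,\qquad\|R\|_2\le C\Big(\frac1T+\tau h\Big).\tag{6}$$

The mean of (6) gives the bias bound. Its second moment gives the MSE bound, because $\mathbb EM^2\le CT$ and $T^{-2}\le T^{-1}$. ∎

## C Proof of Theorem 2

In both examples the diffusion is elliptic, there is no gradient noise, and $\nabla U$ has bounded derivatives of every order. We will see that the first coordinate $u$ of the chain is a centered Gaussian with uniformly bounded variance.

For a large constant $c$, the function $\mathcal V=c(1+u^2)$ then satisfies Assumption 2 with moments of every order. It also bounds $\nabla^4\psi$, so Assumption 3 follows from Taylor's formula. Hence all our assumptions, and those of [1], hold uniformly.

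**(a)** Here $u=\theta$ and $\psi=-\theta$. Take $h=1/N$ and $L=\tau=N^2$ for a large integer $N$.

Steps $0,\dots,N$ use the gradient at $\theta_0=0$, so $Z=\theta_N\sim\mathcal N(0,2)$. For $l_j=N+1+2j$, $j\ge0$, step $l_j$ uses the gradient at $\theta_N$, and step $l_j+1$ uses the gradient at $\theta_{l_j}$. Then $z_j=\theta_{l_j}+Z$ satisfies

$$z_{j+1}=(1-h)z_j+\eta_j,$$

where $\eta_j\sim\mathcal N(0,4h)$ is independent of the past. Since $\mathbb Ez_0^2=8+2h$, induction gives $\mathbb Ez_j^2\le10$. So all $\theta_l$ have uniformly bounded variance. Furthermore,

$$\mathbb E[\theta_{l_j}\mid Z]=\big(2(1-h)^j-1\big)Z,\qquad\mathbb E[\theta_{l_j+1}\mid Z]=\big(2(1-h)^j-1-h\big)Z,$$

and $\mathbb E[\theta_l\mid Z]=lZ/N$ for $l\le N$. As $\sum_j(1-h)^j\le N$, we get $\mathbb E[\hat\phi_L\mid Z]=(-1+O(1/N))Z$. Therefore

$$\operatorname{Var}(\hat\phi_L)\ge2-O(1/N),\qquad\text{whereas}\qquad\frac1{Lh}+h^2\le\frac2N.$$

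**(b)** Let $\theta=(u,y)$ and $U=\frac12u^2+\frac34\log(1+y^2)$. Choose a smooth odd function $\chi$ equal to $1$ on $[1,\infty)$. Put $\psi=-\frac12\chi(y)u^2$ and $\phi=\mathcal L\psi$.

Then $\phi$ is odd in $y$, so $\bar\phi=\mathbb E\hat\phi_L=0$ by symmetry. Also $\phi=u^2-1$ where $y>1$. The two coordinates of the chain are independent. Write $T=Lh\ge4$ and $r=\tau h\le1/25$.

*The coordinate $u$ is biased.* Let $k=l-\tau_l$, $v_l=\mathbb Eu_l^2$ and $w_l=\mathbb E(u_l-u_k)^2$. Square (3) and use $2\mathbb Eu_lu_k=v_l+v_k-w_l$ to get

$$v_{l+1}=(1-h)v_l-h(1-h)v_k+h(2+w_l).\tag{7}$$

If $v_j\le4$ for all $j\le l$, then summing (3) from $k$ to $l-1$ gives

$$\big|\sqrt{w_l}-\sqrt{2\tau_lh}\,\big|\le2r.\tag{8}$$

Hence $w_l\le1$, and (7) gives $v_{l+1}\le4$. Since $v_0=1$, induction shows that $v_l\le4$ and (8) hold for all $l$. For $l\ge\tau$, (8) also gives $w_l\ge r$.

By (7), $v_l+v_k\ge2+w_l-(v_{l+1}-v_l)/h$. Sum over $l=1,\dots,L$ and use $\sum_lv_{l-\tau_l}\le\tau+\sum_lv_l$:

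$$2\sum_lv_l\ge2L+(L-\tau)r-\frac4h-\tau.$$

Since $\tau/L=r/T$, this yields

$$\frac1L\sum_{l=1}^L\mathbb Eu_l^2-1\ge\frac r2-\frac3T.\tag{9}$$

*The coordinate $y$ can keep its sign.* Let $E$ be the event that $y_0>2T+1$ and that the accumulated noise in $y$ stays in $[-T,T]$ for $L$ steps. The density of $y_0$ decays like $|y|^{-3/2}$. By Kolmogorov's inequality, the noise condition fails with probability at most $2/T\le1/2$. Thus $\mathbb P(E)\ge c_1T^{-1/2}$ for some $c_1>0$.

Since $|\partial_yU|\le1$, on $E$ we have $y_l>1$ for all $l\le L$. By independence and Jensen's inequality,

$$\operatorname{Var}(\hat\phi_L)=\mathbb E\hat\phi_L^2\ge\mathbb P(E)\Big(\frac1L\sum_l\mathbb Eu_l^2-1\Big)^2.$$

Take $h=N^{-3}$, $\tau=N^2$ and $L=N^9$, so that $r=1/N$ and $T=N^6$. By (9), the variance is at least $c_2N^{-5}$ for some $c_2>0$ and all large $N$. On the other hand, $1/T+h^2=2N^{-6}$. ∎

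## D Proof of Theorem 3

We use the Efron–Stein inequality [12]. Let $Y$ be a square-integrable function of independent inputs, and let $Y^{(j)}$ be obtained by replacing input $j$ with an independent copy. Then

$$\operatorname{Var}(Y)\le\frac12\sum_j\|Y-Y^{(j)}\|_2^2.$$

Resample the minibatch and the noise of step $j$, and call the new chain $\theta'$. Put $e_l=\theta_l-\theta_l'$ and $a_l=\|e_l\|_2^2$. Then $a_l=0$ for $l\le j$, and $a_{j+1}\le\alpha:=2h(2n+h\sigma^2)$. For $l>j$ and $k=l-\tau_l$,

$$e_{l+1}=e_l-hH_le_k,\qquad H_l=\int_0^1\nabla^2\tilde U_l(\theta_k'+se_k)\,\mathrm ds.$$

The matrix $H_l$ has operator norm at most $\beta$. Its mean, given the past of both chains, is at least $\mu I$. Note that $\mu\tau h\le\beta\tau h\le1/3$.

Up to time $l_0=j+1+\tau$ we have $a_l\le(1+h\beta)^{2\tau}\alpha\le2\alpha$. For $l\ge l_0$, let $a_l^*$ be the largest $a_i$ with $l-2\tau\le i\le l$. Then $\|e_l-e_k\|_2\le\tau h\beta\sqrt{a_l^*}$, and so

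$$\begin{aligned}a_{l+1}&=a_l-2h\,\mathbb E[e_l\cdot H_le_l]+2h\,\mathbb E[e_l\cdot H_l(e_l-e_k)]+h^2\|H_le_k\|_2^2\\&\le(1-2\mu h)a_l+(2\tau+1)h^2\beta^2a_l^*\\&\le(1-2\mu h)a_l+\mu h\,a_l^*.\end{aligned}$$

We claim that $a_l\le b_l:=2\alpha\exp(-\mu h(l-l_0)/2)$ for all $l$. This holds for $l\le l_0$. If it holds up to some $l\ge l_0$, then $a_l^*\le\exp(\mu\tau h)\,b_l\le\frac32b_l$. Hence $a_{l+1}\le(1-\mu h/2)b_l\le b_{l+1}$, which proves the claim.

Since $\phi$ is 1-Lipschitz,

$$\|\hat\phi_L-\hat\phi_L^{(j)}\|_2\le\frac1L\sum_{l>j}\sqrt{a_l}\le\frac{\sqrt{2\alpha}}L\Big(\tau+1+\frac4{\mu h}\Big)\le\frac{5\sqrt{2\alpha}}{\mu hL}.$$

Applying Efron–Stein over $j=0,\dots,L-1$ gives $\operatorname{Var}(\hat\phi_L)\le25\alpha/(\mu^2h^2L)$, which is the stated bound. ∎

## E Proof of Corollary 4

The case $S=1$ is Theorem 1, so let $S\ge2$. By Theorem 1, the absolute bias is at most

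$$D\sum_s\frac{T_s}T\Big(\frac1{T_s}+\tau h_*\Big)=D\Big(\frac ST+\tau h_*\Big).$$

By independence, the variance is at most

$$D\sum_s\frac{T_s^2}{T^2}\Big(\frac1{T_s}+\tau^2h_*^2\Big)\le D\Big(\frac1T+\tau^2h_*^2\Big).$$

Add the squared bias and use $S^2\le2(S^2-S)$. ∎
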